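# An Exact Computational Threshold for Linear AUC Maximization from Positive and Unlabeled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The blind AUC treats unlabeled samples as negatives and has the same maximizers as the true AUC. We ask when a maximizer among linear scores can be computed, for Gaussian features and arbitrary labels. The answer depends on the value of the best linear AUC. For every class prior $\pi$ there is an explicit threshold $A^*(\pi)$, which for balanced classes equals
$$1-\big(2\Phi(\sqrt{\ln 2})-1\big)^2\approx 0.646 .$$
If the best AUC exceeds the threshold by any fixed amount, an $\varepsilon$-optimal linear score can be learned in time polynomial in the dimension and $1/\varepsilon$. The degree of the polynomial does not grow as the threshold is approached. At the threshold and below it, the task is NP-hard. The same number governs feature selection: above it an optimal linear score never uses an irrelevant feature, while below it every optimal linear score may need one.

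## 1 Introduction

Positive-unlabeled (PU) data consist of one sample from the positive class and one from the whole population. Ren et al. (2018) rank such data by a linear score. They show that the *blind AUC* (BAUC), which compares positives with unlabeled points, is an increasing affine function of the AUC. They then optimize a logistic surrogate, with constraints that guard against wrong labels and irrelevant features. Two questions about the BAUC itself remain.

- **When can the surrogate be avoided?** With arbitrary labels, a surrogate need not have the same linear optimizer as the AUC.
- **When does the optimum ignore irrelevant features?** The AUC is not concave in the weights, so averaging out a noise feature need not improve a score.

We answer both questions for a Gaussian population, with no assumption on how labels depend on features. Let $\pi\in(0,1)$ be the fraction of positives, OPT the best AUC of a linear score, and $\Phi,\varphi$ the standard normal distribution function and density. Define
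$$
A^*(\pi)=1-\min\frac{(\Phi(z_2)-\Phi(z_1))(\Phi(z_3)-\Phi(z_2))}{\pi(1-\pi)},\tag{1}
$$
where the minimum is over $z_1<z_2<z_3$ satisfying
$$
\Phi(z_2)-\Phi(z_1)+1-\Phi(z_3)=\pi,\qquad e^{-z_1^2}+e^{-z_3^2}=e^{-z_2^2}.\tag{2}
$$

The two questions are linked by the effect of adding a little independent noise to a score. If its AUC exceeds $A^*(\pi)$, noise always hurts. Most directions in feature space act almost like noise, so the objective is curved in all but a bounded number of them, and it can be optimized. At $A^*(\pi)$ this curvature can vanish, which leaves room to encode a clique problem.

Our contributions are the following.

- **An algorithm.** If $\mathrm{OPT}\ge A$ for a fixed $A>A^*(\pi)$, a linear score with AUC at least $\mathrm{OPT}-\varepsilon$ can be learned from PU data in $\mathbb R^p$ in time $C_A(p/\varepsilon)^{d}$. The exponent $d$ depends only on $\pi$ (Theorem 2).
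- **Matching hardness.** Under the promise $\mathrm{OPT}\ge A^*(\pi)$, no algorithm is polynomial in $p$ and $1/\varepsilon$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$, even with fully labeled data (Theorem 3).
- **Feature selection.** The same constant is the exact threshold above which optimal scores give irrelevant features zero weight (Theorem 1).
- **Class imbalance.** As positives become rare, $1-A^*(\pi)\sim\kappa\,\pi\ln(1/\pi)$ with $\kappa\approx3.40$ (Theorem 4).

## 2 Related Works

We review work on PU ranking, on computing AUC maximizers, and on agnostic learning.

**AUC From PU Data** The affine relation between clean and contaminated AUC also appears in Menon et al. (2015) and Jain et al. (2017). Sakai et al. (2018) construct unbiased PU estimates of pairwise risks. These results identify the objective but do not give an efficient way to maximize the true AUC.

**Maximizing the AUC** The empirical maximizer is the maximum rank correlation estimator of Han (1987), and Clémençon et al. (2008) bound its excess risk. Zhou and Skiena (2023) prove that computing it is NP-hard on worst-case point sets, and their exact algorithm is exponential in the dimension. Consistency results for surrogates (Gao and Zhou, 2015) concern optimization over all measurable scores. Our hardness result holds for exactly Gaussian features. We know of no earlier exact threshold for the linear problem.

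**Agnostic Learning Under Gaussian Features** For classification by halfspaces, excess error $\varepsilon$ has statistical query complexity $p^{\Omega(1/\varepsilon^2)}$ (Diakonikolas et al., 2021b). Tikhonov and Vasilyan (2026), improving on Diakonikolas et al. (2021a), give a proper learner with running time $p^{O(1/\varepsilon^2)}+(1/\varepsilon)^{O(1/\varepsilon^{2.5})}$. Known algorithms polynomial in $1/\varepsilon$ lose a multiplicative factor in the error (Awasthi et al., 2017; Liu et al., 2026). Above $A^*(\pi)$, linear ranking needs no such loss.

**Irrelevant Features** For convex losses and Gaussian features, Jensen's inequality places an optimum in the relevant subspace, as in Li and Duan (1989). In the other direction, noise is known to improve some suboptimal detectors (Kay, 2000). Theorem 1 determines how large the AUC can be when this happens to an optimal linear score.

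**Borrowed Techniques** Extracting a small subspace from low-degree Hermite coefficients follows Diakonikolas et al. (2021a). They discard the remaining directions, so their subspace grows with $1/\varepsilon$. We solve for those directions by a contraction, in the manner of the classical Lyapunov–Schmidt reduction. Optimization by piecewise interpolation is standard (Novak, 1988). The cubic form in our hardness proof is due to Nesterov (2003) and rests on the theorem of Motzkin and Straus (1965).

## 3 Blind AUC Formulation and Its Threshold

Section 3.1 extends the BAUC to a smooth function on a ball. Section 3.2 derives the threshold, and Section 3.3 describes the algorithm. The symbol $\pi$ always denotes the class prior. Positive constants $c,C$ may change from line to line and depend only on $\pi$ unless stated otherwise.

### 3.1 Blind AUC as a Smooth Function

The population $\mathcal D$ is a nondegenerate Gaussian on $\mathbb R^p$. A point $x$ is positive with probability $\eta(x)$, where $\eta:\mathbb R^p\to[0,1]$ is any measurable function with mean $\pi$. Let $\mathcal D_\pm$ be the class distributions and $\mathbb E_+$ the expectation under $\mathcal D_+$. For $w\ne0$ and independent $x_\pm\sim\mathcal D_\pm$ and $x\sim\mathcal D$, put
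$$\mathrm{AUC}(w)=\mathbb P(w^\top x_+\ge w^\top x_-),\qquad \mathrm{BAUC}(w)=\mathbb P(w^\top x_+\ge w^\top x).$$
Since $\mathcal D=\pi\mathcal D_++(1-\pi)\mathcal D_-$ and ties have probability zero, we have the identity of Ren et al.:
$$\mathrm{BAUC}=(1-\pi)\,\mathrm{AUC}+\pi/2 .$$

**The problem $\mathrm{MaxAUC}(\pi,A)$.** The learner receives $\varepsilon\in(0,1/2)$ and samples from $\mathcal D_+$ and $\mathcal D$. It is promised that $\mathrm{OPT}=\max_{w\neq0}\mathrm{AUC}(w)\ge A$. With probability at least $2/3$, it must return $w$ with $\mathrm{AUC}(w)\ge\mathrm{OPT}-\varepsilon$.

We work with $\mathcal D=N(0,I)$ and reduce to this case where needed. The variables $z,z'$ are standard normal. On the ball $\mathcal K_0=\{\|v\|\le5/4\}$ define
$$F(v)=\mathbb E_+\,\Phi\!\left(\frac{v^\top x}{\sqrt{2-\|v\|^2}}\right).\tag{3}$$
On unit vectors, $F=\mathrm{BAUC}$. For $\|v\|<1$, $F(v)$ is the BAUC of the noisy score $v^\top x+\sqrt{1-\|v\|^2}\,z'$, because $\mathbb E\,\Phi(a+tz')=\Phi(a/\sqrt{1+t^2})$.

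Let $H_k(x)$ be the normalized Hermite tensor of order $k$, and let $T_k=\mathbb E_+H_k(x)$. Parseval's identity gives
$$\textstyle\sum_k\|T_k\|_{\rm F}^2=\mathbb E(\eta/\pi)^2\le1/\pi.$$
The integrand in (3) is the Ornstein–Uhlenbeck smoothing of $\mathbf 1(v^\top x\ge0)$ with correlation $\|v\|/\sqrt2$. This smoothing multiplies the Hermite component of degree $k$ by $(\|v\|/\sqrt2)^k$ (O'Donnell, 2014, Chapter 11). Hence
$$F(v)=\sum_{k\ge0}b_k2^{-k/2}\langle T_k,v^{\otimes k}\rangle,\tag{4}$$
where $b_k\in[-1,1]$ are the Hermite coefficients of $\mathbf 1(z\ge0)$. Since $(5/4)/\sqrt2<0.9$, termwise differentiation gives the dimension-free bounds
$$\|\nabla^jF(v)\|_{\rm F}\le\sum_kk^j\,0.9^k\|T_k\|_{\rm F}\le C_j\qquad(v\in\mathcal K_0,\ j\ge1).\tag{5}$$

A *profile* is a measurable $h:\mathbb R\to[0,1]$ with $\mathbb Eh(z)=\pi$. For a profile, write
$$f_h(r)=\pi^{-1}\,\mathbb E\big[h(z)\Phi\big(rz/\sqrt{2-r^2}\big)\big],\qquad\text{so that}\qquad f_h'(1)=2\pi^{-1}\,\mathbb E[h(z)z\varphi(z)].$$
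A unit vector $w$ has the profile $h(z)=\mathbb E[\eta(x)\mid w^\top x=z]$, and $F(rw)=f_h(r)$. Its *radial derivative* is
$$L(w)=w^\top\nabla F(w)=f_h'(1).$$
Thus $L(w)>0$ means that adding noise hurts to first order. Every maximizer $w^*$ on the unit sphere satisfies
$$\nabla F(w^*)=L(w^*)\,w^*.\tag{6}$$

Let $h_+$ and $h_-$ be the indicators of the upper and lower half-lines of Gaussian measure $\pi$. Since $\int z\varphi^2=-\varphi^2/2$, we have $f'_{h_+}(1)>0>f'_{h_-}(1)$.

### 3.2 The Threshold and Irrelevant Features

Consider the largest BAUC of a score that noise does not hurt to first order:
$$B^*=\max\{f_h(1):\ h\text{ is a profile and }f_h'(1)\le0\}.\tag{7}$$

**Lemma 1.** *There are $\mu>1/2$ and $\nu\in(0,1)$ for which $g(z)=\Phi(z)-2\mu z\varphi(z)-\nu$ has exactly three zeros $z_1<z_2<z_3$, all simple, and the following hold.*

*(a) The profile $h^*=\mathbf 1(g>0)=\mathbf 1_{(z_1,z_2)\cup(z_3,\infty)}$ is the unique solution of (7), up to null sets. Moreover $B^*=(1-\pi)A^*(\pi)+\pi/2$ and $1/2<A^*(\pi)<1$.*

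*(b) For every $\eta$ and every unit $w$, with $z=w^\top x$,*
$$\mathbb E\big[|\eta(x)-h^*(z)|\,|g(z)|\big]=\pi\big(B^*-F(w)+\mu L(w)\big).\tag{8}$$

*(c) The function $f_*=f_{h^*}$ satisfies $f_*'(1)=0$, and $f_*'>0$ on $(-1,1)$.*

*Proof.* By weak-* compactness, the pairs $(f_h(1),f_h'(1))$ form a compact convex set in the plane. The profile $h_-$ is strictly feasible. So (7) has a solution $h^*$ and a multiplier $\mu\ge0$ such that $\mu f_*'(1)=0$ and $h^*$ maximizes $f_h(1)-\mu f_h'(1)$ over all profiles.

For any $\nu$ we have $g'(z)=\varphi(z)(1-2\mu+2\mu z^2)$, so the level sets of $g$ are finite. The Neyman–Pearson lemma therefore gives $h^*=\mathbf 1(g>0)$ almost everywhere, for some $\nu$.

If $\mu\le1/2$, then $g$ is increasing and $h^*=h_+$, which is infeasible. Hence $\mu>1/2$ and $f_*'(1)=0$. If $\nu\ge1$, then $h^*$ vanishes on $[0,\infty)$. If $\nu\le0$, then $1-h^*$ vanishes on $(-\infty,0]$. Both cases give $f_*'(1)<0$, so $0<\nu<1$.

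The function $g$ thus rises from $-\nu<0$, falls, and rises to $1-\nu>0$. Since $h^*\ne h_+$, its local maximum is positive and its local minimum is negative. This gives three simple zeros.

For (b), note that $|\eta-h^*||g|=(h^*-\eta)g$ pointwise, and take expectations. Applying (8) in dimension one shows that $h^*$ is the unique solution of (7).

For any three points $z_1<z_2<z_3$, conditions (2) say that the indicator of $(z_1,z_2)\cup(z_3,\infty)$ is a profile with $f_h'(1)=0$. Its misranked pairs consist of a positive in $(z_1,z_2)$ and a negative in $(z_2,z_3)$. Its AUC is therefore one minus the ratio in (1). This proves the formula for $B^*$ and shows that $A^*<1$. The constant profile is feasible, has AUC $1/2$, and differs from $h^*$, so $A^*>1/2$.

For (c), put $u=1/(2-r^2)$. Differentiation shows that $f_*'(r)$ is a positive multiple of $\int h^*(z)ze^{-uz^2}dz$, and hence of
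$$e^{-u(z_1^2-z_2^2)}+e^{-u(z_3^2-z_2^2)}-1 .$$
This expression vanishes at $u=1$, which forces $z_1^2,z_3^2>z_2^2$. It is then strictly decreasing in $u$, and so is positive when $|r|<1$. ∎

The left side of (8) is nonnegative. Consequently every unit vector satisfies
$$L(w)\ge\frac{1-\pi}{\mu}\big(\mathrm{AUC}(w)-A^*(\pi)\big).\tag{9}$$

**Theorem 1.** *Let $\mathcal D$ be any nondegenerate Gaussian, and suppose that $\eta$ depends only on the features in a set $S$. If $\mathrm{OPT}>A^*(\pi)$, then every maximizer of the AUC is supported on $S$.*

*Conversely, for every $A<A^*(\pi)$ there is an instance with $\mathcal D=N(0,I_2)$, $S=\{1\}$ and $\mathrm{OPT}\ge A$ in which every maximizer has $w_2\ne0$.*

*Proof.* Let $\Sigma$ be the covariance of $\mathcal D$. Whitening sends $w$ to $\Sigma^{1/2}w$ and makes $\eta$ a function of the projection onto $V_S=\Sigma^{1/2}\mathbb R^S$. Then $T_k\in V_S^{\otimes k}$, so $\nabla F$ takes values in $V_S$ by (4). By (9) we have $L(w^*)>0$, and (6) gives $w^*\in V_S$.

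For the converse, take $\eta(x)=h(x_1)$ with $h=(1-\beta)h^*+\beta h_-$. The BAUC of $(r,\pm\sqrt{1-r^2})$ is $f_h(r)$. For small $\beta>0$, the vector $(1,0)$ has AUC at least $A$, while $f_h(1)>f_h(-1)$ and $f_h'(1)<0$. So neither $r=1$ nor $r=-1$ is optimal. ∎

### 3.3 Optimization

Fix $A>A^*(\pi)$ and a unit maximizer $w^*$. By (9),
$$L(w^*)\ge\lambda_0:=(1-\pi)(A-A^*(\pi))/\mu .$$
For a subspace $V$, let $Q$ denote the orthogonal projection onto $V^\perp$. Let $0<\lambda\le1/4$, and let $\mathcal K\subseteq\mathcal K_0$ be a closed ball. We call the triple $(\lambda,\mathcal K,V)$ *valid* if

- $L(w^*)\ge\lambda$, and $\mathcal K$ contains every point within distance $\lambda$ of $w^*$;
- $\dim V\le C\lambda^{-2}$, and $\|Q\nabla^2F\|_{\rm op}\le\lambda/2$ throughout $\mathcal K$.

For a valid triple and $y=(v,\alpha)\in V\times[0,1/\lambda]$, the map
$$\Gamma_y(w)=\mathrm{Proj}_{\mathcal K}\big(v+\alpha Q\nabla F(w)\big)\tag{10}$$
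is a contraction of $\mathcal K$ with factor $1/2$. By (6), its fixed point is $w^*$ when $y$ equals $y^*=(w^*-Qw^*,\,1/L(w^*))$. The search is thus reduced to $\dim V+1$ parameters, however large $p$ and $1/\varepsilon$ are.

We obtain $V$ from tensors, viewing a tensor of order $k$ as a $p\times p^{k-1}$ matrix. Its *$\delta$-heavy directions* are its left singular vectors with singular value above $\delta$. Suppose that $\|T\|_{\rm F}\le C$ and $\|\hat T-T\|_{\rm F}\le\delta\le1$. Then $\hat T$ has at most $C\delta^{-2}$ heavy directions, and any $V$ containing them satisfies
$$\|QT\|_{\rm op}\le2\delta.\tag{11}$$

The algorithm uses constants $\lambda_1$ and $k_1$ that depend only on $\pi$. They are chosen in the proof of Theorem 2, along with the accuracies. Each estimate uses fresh samples.

1. Whiten the data using the unlabeled sample.
2. Form a *global* triple $(\lambda_1,\mathcal K_0,V)$, with $V$ spanned by the heavy directions of estimates of $T_2,\dots,T_{k_1}$.
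3. For each $\lambda\in\{\lambda_1/2,\lambda_1/4,\dots\}$ with $2\lambda\ge\lambda_0$, form a *local* triple. Its ball has radius $C\lambda^{1/4}$ and is centered at the normalized sample mean $w_0$ of the positives. Its subspace is spanned by the heavy directions of estimates of $\nabla^2F(w_0),\dots,\nabla^6F(w_0)$.
4. For each triple that obeys the dimension bound, search over $y$ by piecewise interpolation and list normalized fixed points of (10).
5. Return the listed vector with the largest estimated $F$.

**Computational time analysis** We count arithmetic operations and evaluations of $\Phi$ and $\varphi$, and charge matrix decompositions their usual polynomial cost. Steps 2–5 tolerate inverse-polynomial rounding. The order of the tensors never depends on $A$ or $\varepsilon$, which is why the exponent stays bounded near the threshold.

## 4 Theoretical Guarantee

We first analyze the algorithm and then show that its range cannot be extended.

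**Theorem 2.** *For every $\pi\in(0,1)$ there is $d=d(\pi)$ with the following property. For every $A>A^*(\pi)$, the problem $\mathrm{MaxAUC}(\pi,A)$ can be solved with time and sample size at most $C_A(p/\varepsilon)^d$, without knowing the mean or covariance of $\mathcal D$. If $\mathcal D=N(0,I)$ is known, positives suffice and the time is*
$$C_A\big(p^d+p^2\varepsilon^{-3}\log^2(1/\varepsilon)\big).$$
*Here $C_A$ depends only on $\pi$ and $A$.*

*Proof.* Assume first that $\mathcal D=N(0,I)$. Steps 1 and 2 show that some triple is valid with probability at least $0.98$.

**Step 1: the case $L(w^*)<\lambda_1$.** One of the local triples has $\lambda\le L(w^*)<2\lambda$. Put $z=w^{*\top}x$. Since $F(w^*)\ge B^*$, identity (8) gives $\mathbb E[|\eta-h^*||g|]\le C\lambda$.

The zeros of $g$ are simple and its limits at $\pm\infty$ are nonzero. Hence $\mathbb P(|g(z)|\le s)\le Cs$ for all $s>0$. Splitting according to whether $|g|\le\sqrt\lambda$, we obtain
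$$\mathbb E(\eta-h^*)^2\le\mathbb E|\eta-h^*|\le C\sqrt\lambda .$$
By the Cauchy–Schwarz inequality,
$$\|\mathbb E_+x-aw^*\|\le C\lambda^{1/4},\qquad a=\pi^{-1}\mathbb E[h^*(z)z].$$
The constant $a$ is positive because $f_*'(0)>0$. Also $\mathbb E_+\|x\|^2\le p/\pi$. So with $Cp/\sqrt\lambda$ positives, the normalized sample mean satisfies $\|w_0-w^*\|\le C'\lambda^{1/4}$ with probability $0.99$.

Let $\mathcal K$ have center $w_0$ and radius $(C'+1)\lambda^{1/4}$. It contains the $\lambda$-neighborhood of $w^*$. Its radius is at most $1/4$ if $\lambda_1$ is small, and then $\mathcal K\subseteq\mathcal K_0$.

At $w_0$, each partial derivative of order at most six of the integrand in (3) is bounded by $C(1+\|x\|)^6$. By Chebyshev's inequality, $C(p/\lambda)^{O(1)}$ positives estimate $\nabla^2F(w_0),\dots,\nabla^6F(w_0)$ to Frobenius error $\delta=\lambda/40$ with probability $0.99$.

Expand $\nabla^2F$ around $w_0$ through degree four. Apply (11) to the five terms, and (5) with $j=7$ to the remainder. On $\mathcal K$ this gives
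$$\|Q\nabla^2F\|_{\rm op}\le10\delta+C\lambda^{5/4}\le\lambda/2,$$
provided that $\lambda_1$ is small. We now fix $\lambda_1\le1/4$. None of the conditions on it involves $A$.

**Step 2: the case $L(w^*)\ge\lambda_1$.** We have $\mathbb E_+\|H_k(x)\|_{\rm F}^2\le p^k/\pi$. Thus $Ck_1p^{k_1}\delta^{-2}$ positives estimate $T_2,\dots,T_{k_1}$ to Frobenius error $\delta$ with probability $0.99$. By (4) and (11), on $\mathcal K_0$,
$$\|Q\nabla^2F\|_{\rm op}\le\sum_{k\ge2}k^2\,0.9^k\|QT_k\|_{\rm op}\le C\delta+C\sum_{k>k_1}k^2\,0.9^k .$$
This is at most $\lambda_1/2$ for $\delta=c\lambda_1$ and a large enough $k_1=k_1(\pi)$. So the global triple is valid.

**Step 3: searching a valid triple.** From here on, constants may also depend on $A$. Identify $V$ isometrically with $\mathbb R^{m-1}$, where $m\le C$, and put $Y=[-1,1]^{m-1}\times[0,1/\lambda]$. Let $w(y)$ be the fixed point of (10). Then $y^*\in Y$ and $w(y^*)=w^*$. The contraction property and (5) give $\|w(y)-w(y')\|\le C\|y-y'\|$.

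For $\|y-y^*\|\le c$, we therefore have $\|w(y)-w^*\|\le\lambda/2$. The fixed point is then interior to $\mathcal K$, so the projection is inactive and
$$w(y)=v+\alpha Q\nabla F(w(y)).$$
The matrix $I-\alpha Q\nabla^2F$ has an inverse of norm at most $2$. By the implicit function theorem, repeated differentiation and (5), the derivatives of $w(y)$ through order $m$ are bounded by $C$ on this neighborhood, independently of $p$ and $\eta$. Since $\|w(y)\|\ge1/2$, the same holds for
$$\Psi(y)=F\big(w(y)/\|w(y)\|\big).$$

Let $\zeta=c\varepsilon$. Tile $Y$ by at most $C/\zeta$ boxes with sides at most $\zeta^{1/m}$. In each box, take the product grid with $m+1$ equally spaced nodes on each axis. At each node, run $\lceil\log_2(1/\zeta)\rceil$ iterations of (10) with estimated gradients, normalize the result, and estimate $F$ there.

Only a box containing $y^*$ matters, and it lies in the neighborhood above when $\zeta$ is small. That box requires $C\log(1/\zeta)$ estimates. On $\mathcal K_0$, the gradient of the integrand in (3) has norm at most $C\|x\|$. So $Cp\zeta^{-2}\log(1/\zeta)$ positives per estimate make all of them $\zeta$-accurate with probability $0.99$. The iteration errors obey $e_{j+1}\le e_j/2+\zeta/\lambda$, and thus $\Psi$ is known to within $C\zeta$ at the nodes.

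Product interpolation on this grid reproduces polynomials of total degree below $m$. Its norm as an operator for the supremum norm depends only on $m$. Taylor's theorem approximates $\Psi$ on the box by such a polynomial, with error $C(\zeta^{1/m})^m=C\zeta$. The interpolant of the estimated values is therefore uniformly within $C\zeta$ of $\Psi$.

The interpolant has bounded degree and a bounded number of variables. By quantifier elimination (Tarski, 1951), whether it reaches a given level on a given box can be decided in $C$ arithmetic operations. Bisection on the level and then on the coordinates finds a point $\hat y$ within $\zeta$ of a $\zeta$-maximizer. Hence $\Psi(\hat y)\ge\Psi(y^*)-C\zeta$. One more run of (10), at $\hat y$, yields a unit vector with $F\ge F(w^*)-C\zeta$.

Doing this for all boxes and triples produces at most $C/\varepsilon$ candidates in time $Cp^2\varepsilon^{-3}\log^2(1/\varepsilon)$. By Hoeffding's inequality, $C\zeta^{-2}\log(1/\zeta)$ further positives select a candidate within $\zeta$ of the best, with probability $0.99$. For small enough $c$, its AUC is at least $\mathrm{OPT}-\varepsilon$. The total failure probability is below $0.1$.

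**Step 4: unknown mean and covariance.** Let $n_+$ be the number of positives used above for accuracy $\varepsilon/2$ and promise $(A+A^*(\pi))/2$. With $Cp^2/\xi^2$ unlabeled samples, one can estimate a Gaussian within total variation distance $\xi$ of $\mathcal D$, with probability $0.99$, from empirical first and second moments (see Ashtiani et al., 2020). Use affine coordinates in which this estimate is $N(0,I)$. The change of coordinates preserves the class of linear rankings.

Define an ideal instance by replacing $\mathcal D$ with $N(0,I)$, and then scaling down $\eta$ or $1-\eta$ to restore the prior $\pi$. The joint law of features and label moves by at most $2\xi$. Hence $\mathcal D_+$, $\mathcal D_-$ and every AUC move by at most $C\xi$.

Take $\xi=c\min(\varepsilon,1/n_+)$. The ideal instance then satisfies the weaker promise, and its $n_+$ positives can be coupled to equal the real ones with probability $0.99$. The output is therefore $\varepsilon$-optimal for the real instance with probability above $2/3$. ∎

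The lower bound concerns randomized Turing machines that can read samples to any precision they request.

**Theorem 3.** *Let $\pi\in(0,1)$ be rational and $A\le A^*(\pi)$. If $\mathrm{MaxAUC}(\pi,A)$ can be solved in time polynomial in $p$ and $1/\varepsilon$, then $\mathrm{NP}\subseteq\mathrm{BPP}$. This holds even if $\mathcal D=N(0,I)$, all samples are labeled, $\varepsilon=p^{-11}$, and $\mathrm{OPT}\ge A^*(\pi)+p^{-4}$.*

*Proof.* We use the learner to compute the clique number $\omega\ge2$ of a graph. Let $N$ be its total number of vertices and edges. By adding isolated vertices, we may assume that $N$ exceeds any given constant. On $\mathbb R^N$ define
$$P(x)=\sum_{\text{edges }e=\{i,j\}}x_ex_ix_j,\qquad M=\max_{\|\theta\|=1}|P(\theta)|.$$
The Motzkin–Straus theorem states that $\sum_{\text{edges }\{i,j\}}a_ia_j$ has maximum $\frac12(1-1/\omega)$ over the probability simplex. Give squared norm $s$ to the vertex coordinates and optimize the edge coordinates by Cauchy–Schwarz. This yields
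$$M^2=\max_{0\le s\le1}(1-s)s^2\cdot\tfrac12(1-1/\omega)=\tfrac2{27}(1-1/\omega)\ge\tfrac1{27}.\tag{12}$$

**Step 1: the instance.** The triple $(-1,0,1)$ violates (2). So some $z_0\in\{z_1,z_2,z_3\}$ lies outside $\{-1,0,1\}$, and both $\Phi''(z_0)$ and $\Phi'''(z_0)$ are nonzero. Let $\chi$ be the sign of $\Phi''(z_0)$. Put $\tau=N^{-2}$ and $I=[z_0-\tau,z_0+\tau]$.

Obtain $\bar h$ from $h^*$ by replacing it on $I$ with its Gaussian average over $I$, which is $1/2+O(\tau)$. The difference $\bar h-h^*$ has mean zero and is supported on $I$. Its Gaussian integral against any $1$-Lipschitz function is therefore $O(\tau^2)$.

Set $h=(1-K\tau^2)\bar h+K\tau^2h_+$. Since $f_{h_+}(1)>B^*$, a large constant integer $K$ gives
$$f_h(1)\ge B^*+N^{-4},\qquad\sup_{|r|\le1}|f_h'(r)-f_*'(r)|\le CN^{-4}.\tag{13}$$
The second bound uses that $\partial_r\Phi(rz/\sqrt{2-r^2})$ is Lipschitz in $z$, uniformly in $|r|\le1$, and vanishes at $z=0$. For large $N$, we have $1/4\le h\le3/4$ on $I$.

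Let $\sigma^2=N/(N+2)$, so that $1/e\le\sigma^N\le1$. Multiplying the density of $N(0,I_N)$ by $e^{-\|x\|^2/N}$ gives $\sigma^N$ times the density of $N(0,\sigma^2I_N)$. In dimension $p=N+1$, define
$$\eta(z,x)=h(z)+\tfrac18\mathbf 1_I(z)\Big[\chi\big(\sigma^N-e^{-\|x\|^2/N}\big)+N^{-3/2}P(x)e^{-\|x\|^2/N}\Big].\tag{14}$$
Both terms in the bracket have mean zero, since $P$ is odd. Both have absolute value at most one, since $|P(x)|\le\|x\|^3$. Thus $\eta$ takes values in $[0,1]$ and has mean $\pi$. The score $z$ has profile $h$, so (13) gives $\mathrm{OPT}\ge A^*(\pi)+p^{-4}$.

The first term in the bracket will push the optimum away from the $z$-axis. The second will determine its direction.

**Step 2: the objective.** Write a unit vector as $w=(r,t\theta)$, with $t=\sqrt{1-r^2}$ and $\|\theta\|=1$. For independent $z,z'$, put
$$J_j(r,s)=\tfrac18\pi^{-1}\,\mathbb E\big[\mathbf 1_I(z)\,\Phi^{(j)}(rz+\sqrt s\,z')\big].$$
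The heat equation gives $\partial_sJ_0=J_2/2$. Each monomial of $P$ has three distinct variables. So for $x\sim N(0,\sigma^2I_N)$, Gaussian integration by parts gives
$$\mathbb E[P(x)\Phi(a+t\theta^\top x)]=\sigma^6t^3P(\theta)\,\mathbb E\,\Phi'''(a+\sigma tz').$$
Substituting (14) into (3), we obtain the exact formula
$$F(w)=U(r)+W(r)P(\theta),\qquad U=f_h+R,\tag{15}$$
where
$$R(r)=\frac{\chi\sigma^N}2\int_{\sigma^2t^2}^{t^2}J_2(r,s)\,ds,\qquad W(r)=N^{-3/2}\sigma^{N+6}t^3J_3(r,\sigma^2t^2).$$

We always have $|J_2|\le C\tau$. By continuity and the choice of $z_0$, there is a constant $r_1\in(0,1)$ such that $\chi J_2\ge c\tau$ and $|J_3|\ge c\tau$ whenever $r\ge r_1$, $s\le1-r^2$ and $N$ is large. The interval of integration in $R$ has length $2t^2/(N+2)$. Therefore
$$
\begin{aligned}
&|R(r)|\le CN^{-3}(1-r) &&\text{on }[-1,1],\\
&R(r)\ge cN^{-3}(1-r),\qquad |W(r)|\ge cN^{-7/2}(1-r)^{3/2} &&\text{on }[r_1,1].
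\end{aligned}\tag{16}
$$

**Step 3: a near-optimal score reveals $\omega$.** Since $f_*'(1)=0$, we have $f_*(1)-f_*(r)\le C(1-r)^2$. This is where the construction needs the threshold profile. By (13) and (16), for $r\ge r_1$,
$$U(r)-U(1)\ge(cN^{-3}-CN^{-4})(1-r)-C(1-r)^2 .$$
Taking $1-r$ to be a small multiple of $N^{-3}$ shows that $\max U\ge U(1)+cN^{-6}$.

Let $r_0$ maximize $U$ on $[-1,1]$. The upper bounds in (13) and (16) give
$$cN^{-6}+\big(f_*(1)-f_*(r_0)\big)\le CN^{-3}(1-r_0).$$
By Lemma 1(c), $f_*$ is strictly increasing on $[-1,1]$. Hence $1-r_0\ge cN^{-3}$, and $r_0\ge r_1$ for large $N$. It follows from (16) that $|W(r_0)|\ge cN^{-8}$.

Because $P$ is odd, the optimal BAUC is $F^*=\max_r\big(U(r)+|W(r)|M\big)$. Thus
$$\Delta:=F^*-\max U\ge|W(r_0)|M\ge cN^{-8}.$$
Suppose that the learner returns $(r,t\theta)$ with $|P(\theta)|=(1-\xi)M$. If $t=0$, choose $\theta$ with $P(\theta)=0$. By (15),
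$$F(w)\le\xi\,U(r)+(1-\xi)\big(U(r)+|W(r)|M\big)\le F^*-\xi\Delta .$$
An output that is $p^{-11}$-optimal therefore has $\xi\le CN^{-3}$. In particular $t\ne0$, so $\theta$ is determined by the output. By (12), $\frac{27}2P(\theta)^2$ is within $CN^{-3}$ of $1-1/\omega$. The possible values of $1-1/\omega$ are at least $N^{-2}$ apart, so rounding recovers $\omega$.

**Step 4: generating the samples.** The learner reads polynomially many bits of polynomially many samples. It is thus enough to approximate $\eta$ in $L^1$ to any prescribed inverse-polynomial accuracy. We can then label Gaussian samples at random, and obtain positives by rejection. Apart from $z_1,z_2,z_3$, the ingredients of (14) are computable to that accuracy by standard methods. An error $\zeta$ in these three constants changes $\eta$ by at most $\mathrm{poly}(N)\,\zeta$ in $L^1$.

To compute the constants, fix a small rational box around $(z_1,z_2,z_3)$ and search a grid of mesh $\zeta^2$. Among the triples that satisfy (2) to within $C\zeta^2$, choose one, $(z_1',z_2',z_3')$, that minimizes the ratio in (1) to within $\zeta^2$. The grid point nearest to $(z_1,z_2,z_3)$ is eligible. So the indicator $\tilde h$ of $(z_1',z_2')\cup(z_3',\infty)$ has $f_{\tilde h}(1)\ge B^*-C\zeta^2$, $|f_{\tilde h}'(1)|\le C\zeta^2$ and $|\mathbb E\tilde h-\pi|\le C\zeta^2$. Since the zeros of $g$ are simple,
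$$c\sum_i(z_i'-z_i)^2\le\mathbb E\big[|h^*-\tilde h||g|\big]=\mathbb E\big[(h^*-\tilde h)g\big]\le C\zeta^2 .$$
The search takes time $\mathrm{poly}(1/\zeta)$. Hence $\omega$ is computed in randomized polynomial time with success probability above $0.6$. ∎

The theorems have several further consequences.

- **The transition is abrupt.** One exponent serves every $A>A^*(\pi)$, while no exponent serves $A=A^*(\pi)$. Since the hard instances lie $p^{-4}$ above the threshold, no single algorithm is polynomial in $p$, $1/\varepsilon$ and $1/(A-A^*(\pi))$ together. Both statements assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$.
- **Every lower level is hard.** Replacing $\eta$ by $\pi+\beta(\eta-\pi)$, with $0<\beta\le1$, multiplies $\mathrm{AUC}-1/2$ by $\beta$. So there are hard instances with OPT arbitrarily close to any value in $(1/2,A^*(\pi)]$.
- **Missing negative labels do not move the threshold.** The algorithm uses only PU data, and the lower bound allows all labels.
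- **Above the threshold, removing irrelevant features costs no AUC.** If the label depends on at most $s$ features, the constraint $\|w\|_0\le s$ of Ren et al. leaves the population optimum unchanged. Below the threshold it can lower the optimum strictly.

## 5 Values of the Threshold

We evaluate (1) for balanced classes and for the rare positives that are typical of PU applications.

**Theorem 4.** *We have $A^*(\pi)=A^*(1-\pi)$ and $A^*(1/2)=1-(2\Phi(\sqrt{\ln2})-1)^2$. As $\pi\to0$,*
$$1-A^*(\pi)\sim\kappa\,\pi\ln(1/\pi),\qquad\kappa=\min_{t>0}\frac{\Phi(t)}{t\varphi(t)}\approx3.40 .$$

*Proof.* The map $(z_1,z_2,z_3)\mapsto(-z_3,-z_2,-z_1)$ exchanges $\pi$ and $1-\pi$ in (2) and preserves the ratio in (1). For $\pi=1/2$, uniqueness in Lemma 1 gives $z_2=0$ and $z_1=-z_3$. Then (2) reads $2e^{-z_3^2}=1$, which proves the closed form.

For general $\pi$, put $q=\Phi(z_2)-\Phi(z_1)$. The numerator in (1) equals $q\,(\Phi(-z_1)-\pi)$, and (2) becomes
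$$1-\Phi(z_3)=\pi-q,\qquad\int_{z_1}^{z_2}(-z)\varphi(z)^2\,dz=\tfrac12\varphi(z_3)^2.\tag{17}$$
If $q=o(\pi)$, Mills' ratio gives $\frac12\varphi(z_3)^2\sim\pi^2\ln(1/\pi)$.

For the upper bound on $1-A^*$, fix $z_1=-t$, where $t$ attains $\kappa$. For $0<q\le\pi^{3/2}$, the integral in (17) is $(1+o(1))\,q\,t\varphi(t)$. The intermediate value theorem gives a feasible triple with $q\sim\pi^2\ln(1/\pi)/(t\varphi(t))$. Its ratio in (1) is $(\kappa+o(1))\,\pi\ln(1/\pi)$.

For the lower bound, take the optimal triple. By (17) we have $z_1<0$, so $\Phi(-z_1)>1/2$. The upper bound then forces $q=o(\pi)$. For $z\ge z_1$ we have $-z\varphi(z)\le\Phi(-z)/\kappa\le\Phi(-z_1)/\kappa$. Inserting this in (17) gives $q\,\Phi(-z_1)\ge(\kappa+o(1))\,\pi^2\ln(1/\pi)$, as required. ∎

Solving (1) approximately gives the following values. They are not used in any proof.

| $\pi$ | 0.5 | 0.1 | 0.01 | 0.001 |
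|---|---|---|---|---|
| $A^*(\pi)$ | 0.65 | 0.73 | 0.90 | 0.98 |

## 6 Conclusion

For Gaussian features and arbitrary labels, one explicit constant separates polynomial-time linear AUC maximization from NP-hardness. It is also the level up to which an irrelevant feature can improve a linear ranking. The result classifies the problem's complexity and does not supply a practical method, since the factor $C_A$ is very large. The constant is specific to Gaussian populations, and the lower bound applies to learners that must output a linear score.
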